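# Density Estimation under Distribution Drift for Every Convex Class

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider estimating the current distribution of a drifting stream from one independent sample per step. Mazzetto and Upfal (2023) determined the minimax risk in total variation for the class of all distributions on $k$ points, under a regular drift sequence. We determine it, up to absolute constants, for every convex class of densities and every sequence of bounds on the drift between consecutive steps. It is the minimum over $r$ of the i.i.d. minimax risk with $r$ samples plus the drift over the last $r$ steps. The same formula holds in every norm for uniformly bounded densities, which includes multivariate smooth densities. If only the distances to the current distribution are constrained, the formula holds for every convex class on $k$ points within a factor $(\log k)^{o(1)}$, and an unbounded factor is necessary.

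## 1. Introduction

The minimax risk of density estimation from i.i.d. samples is known for many classes, such as smooth densities, monotone densities and various mixtures. When data are collected over time, their distribution may change, and older samples become less relevant. It is natural to ask whether the i.i.d. theory must then be redone for each class.

Mazzetto and Upfal (2023a) solved two cases. Suppose that $X_i\sim P_i$ are independent, and that $\Delta_i$ bounds the drift from time $i$ to the current time $n$. Their main theorem concerns arbitrary distributions on $k$ points. Under a regularity condition on $(\Delta_i)$, it gives the risk $\Theta(\sqrt{k/r^*})$ in total variation, where $r^*>k$ is the largest $r$ with $\Delta_{n-r+1}\le\sqrt{k/r}$. They treat univariate smooth densities by a separate construction, and leave the multivariate case open.

We prove the theorem for all convex classes at once, without the regularity condition. Let $R(r)$ be the minimax risk of the class with $r$ i.i.d. samples. If the total variation distance between $P_i$ and $P_{i+1}$ is at most $\Delta_i-\Delta_{i+1}$, the minimax risk is
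$$
\Theta\Big(\min_{1\le r\le n}\{R(r)+\Delta_{n-r+1}\}\Big).
$$
The constants are absolute. We assume nothing about the dimension or entropy of the class, the decay of $R$, or the form of its optimal estimators.

As an example, consider the non-increasing densities on $[0,1]$ bounded by $B\ge3$, for which $R(r)=\Theta(\min\{1,(\log B/r)^{1/3}\})$ (Birgé, 1987). With drift $\Delta\le1/\log B$ per step and $n$ large, the minimax risk is $\Theta((\Delta\log B)^{1/4})$, uniformly in $B$ and $\Delta$.

Mazzetto and Upfal state their results under two conditions: the one above, and the weaker condition that $P_i$ is within $\Delta_i$ of $P_n$. For their classes the two give the same rate. We show that this remains true for uniformly bounded densities in any norm, and nearly true for every convex class on a finite alphabet. It is false in general: there is a convex class whose two risks are $O(n^{-1/6})$ and $\Omega(1)$.

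Our proofs are reductions. For the upper bound, linear probing extracts an almost i.i.d. sample from a constant fraction of the window. For the lower bound, an arbitrary class offers no explicit hypercube for Assouad's Lemma. We show instead that every convex class contains a hard ball of every radius, and we let the stream drift outward from its center.

### 1.1 Related Work

Learning with a bounded drift per step goes back to Bartlett (1992), with tight bounds for binary classifiers due to Barve and Long (1996) and Long (1999). The closest work to ours is Mazzetto and Upfal (2023a). We take from it the window trade-off, the idea of hiding the target until the last $r^*$ steps, and the block construction for the average risk.

Mazzetto and Upfal (2023b) removed the regularity condition from the lower bound for VC classes, and adapted to unknown drift at an additive iterated-logarithm cost. Mazzetto (2024) gave adaptive, distribution-dependent upper bounds for discrete distributions. Both papers bound the error of the empirical distribution, which can be far from optimal for a structured class and is inconsistent in total variation for continuous densities. Li, Neykov and Balakrishnan (2022) obtained minimax rates for Hölder densities that vary with a random covariate. Srikanth and Aggarwal (2026) study flow matching under drift, with lower bounds for particular classes. For i.i.d. data, Shrotriya and Neykov (2023) characterize the $L_2$ risk of bounded convex classes by local entropy. We know of no earlier characterization of the risk under drift that applies to every convex class.

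Comparisons between independent and i.i.d. samples appear in Stam (1978), Loh (1992), Roos (2010), and Han and Niles-Weed (2024). Garg et al. (2023) showed that one sample per source is weaker than i.i.d. sampling for *testing*. Our counterexample gives such a separation for estimation. It combines polynomial secret sharing (Shamir, 1979) with the device of encoding a parameter in rare symbols, used by Ben-David et al. (2023).

### 1.2 Our Contributions

1. We determine the minimax risk in total variation for every convex class and all bounds on consecutive drifts. The lower bound holds in every norm (Section 4).
2. We determine the minimax rate of the average risk for every convex class, and give an estimator for unknown drift (Sections 4.3 and 4.4).
3. We determine the minimax risk for uniformly bounded convex classes in every norm, under either drift condition (Section 5).
4. We show that the two drift conditions differ on $k$ points by a factor of at most $\exp(O(\sqrt{\log\log k}))$, and sometimes by $\Omega((\log\log k)^{1/6})$ (Section 6).

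## 2. Preliminary

We write $[n]=\{1,\dots,n\}$. The letters $c,C$ denote positive absolute constants that may change between occurrences, and $C_p$ depends only on $p$.

Let $V$ be a separable normed space of finite signed measures on $\mathcal X$. Throughout, $\mathcal F\subseteq V$ is a **convex** set of probability distributions with diameter $D\in(0,\infty)$. The total variation norm is $\|\mu\|=\frac12|\mu|(\mathcal X)$, and $\mathrm{TV}$ is the associated distance. With this norm, the setting covers every nontrivial convex class of mass functions or of densities on $\mathbb R^d$.

Estimators may be randomized and take values in $V$. By separability, restricting them to countably many values changes no minimax risk. We do so, which makes all selections below measurable.

For $m\ge1$, the i.i.d. minimax risk is
$$
R(m)=\inf_{\hat P}\sup_{P\in\mathcal F}\ \mathbb E_{P^{\otimes m}}\|\hat P-P\|,
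$$
and we set $R(0)=D$. The function $R$ is non-increasing. It is positive, because the $m$-fold products of $P$ and $(P+Q)/2$ are never mutually singular. Fix an estimator $T_m$ with risk at most $\frac98R(m)$, where $T_0$ is a fixed member of $\mathcal F$. By Markov's inequality, its error is at most $9R(m)$ with probability at least $7/8$.

The next two propositions are proved in Appendix A.

**Proposition 2.1.** *Let the law of independent variables $X_1,\dots,X_r$ and a target $P\in\mathcal F$ range over a given family of instances, and let $\varepsilon\ge D/r$. Suppose that for each interval $I\subseteq[r]$, some estimator using only $(X_i)_{i\in I}$ has error at most $\varepsilon r/|I|$ with probability at least $3/4$ on every instance. Then some estimator satisfies $\mathbb E\|\hat P-P\|^p\le C_p\varepsilon^p$ on every instance, for all $p\ge1$.*

**Proposition 2.2.** *Suppose that an estimator using $N$ i.i.d. samples has error at most $\varepsilon$ with probability at least $7/8$ for every $P\in\mathcal F$. Then $D\le16N\varepsilon$, and $R(r)\le CN\varepsilon/r$ for all $r\in[N]$.*

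Applying Proposition 2.2 to $T_r$ gives, for every integer $r\ge1$,
$$
R(\lfloor x\rfloor)\le C\,\frac rx\,R(r)\qquad(0<x\le r). \tag{1}
$$
In particular, $D\le CrR(r)$.

## 3. Distribution Drift

**Definition 3.1.** A *drift sequence* is any sequence $\Delta_1\ge\dots\ge\Delta_n=0$. Consider product distributions $S=P_1\times\dots\times P_n$ with all $P_i\in\mathcal F$.

- The *gradual* family $\mathcal G_n$ consists of those with $\|P_i-P_{i+1}\|\le\Delta_i-\Delta_{i+1}$ for all $i<n$.
- The *anchored* family $\mathcal A_n$ consists of those with $\|P_i-P_n\|\le\Delta_i$ for all $i$.

These are the two conditions of Mazzetto and Upfal (2023a), except that we allow zeros and arbitrary jumps in the sequence. Any collection of bounds on consecutive distances defines a gradual family, and $\mathcal G_n\subseteq\mathcal A_n$. For either family $\mathcal S$, let
$$
\mathcal M(\mathcal S)=\inf_{\hat P}\sup_{S\in\mathcal S}\ \mathbb E_S\|\hat P-P_n\|.
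$$

Define
$$
r^*=\max\{r\in[n]:\Delta_{n-r+1}\le R(r)\},
$$
which exists because $\Delta_n=0$. We call the last $r^*$ steps the *window*. If $r^*<n$, maximality and (1) give
$$
\Delta_{n-r^*}>R(r^*+1)\ge cR(r^*). \tag{2}
$$
Considering $r\le r^*$ and $r>r^*$ separately, we obtain
$$
cR(r^*)\le\min_{r\in[n]}\{R(r)+\Delta_{n-r+1}\}\le2R(r^*). \tag{3}
$$

## 4. Density Estimation in Total Variation

Our main result is the following.

**Theorem 4.1.** *For every convex class $\mathcal F$ and every drift sequence, in total variation,*
$$
\mathcal M(\mathcal G_n)=\Theta(R(r^*))=\Theta\Big(\min_{r\in[n]}\{R(r)+\Delta_{n-r+1}\}\Big),
$$
*with absolute constants. The lower bound $\mathcal M(\mathcal A_n)\ge\mathcal M(\mathcal G_n)\ge cR(r^*)$ holds in every norm.*

For the class of all distributions on $[k]$, we have $R(r)=\Theta(\min\{1,\sqrt{k/r}\})$. In this case the empirical distribution of the window attains the upper bound on $\mathcal A_n$ as well, and we recover the theorem of Mazzetto and Upfal (2023a).

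*Bounded drift at each step.* If $R(r)=\Theta(r^{-\gamma})$ and $\Delta_i=(n-i)\Delta$ with $\Delta\le1$, the risk is $\Theta(n^{-\gamma}+\Delta^{\gamma/(1+\gamma)})$.

*Polynomial drift.* If instead $\Delta_i=(n-i)^\alpha\Delta$ for a fixed $\alpha>0$, the risk is $\Theta(n^{-\gamma}+\Delta^{\gamma/(\alpha+\gamma)})$.

Convexity cannot be omitted. If $\mathcal F$ consists of two overlapping distributions at distance greater than $\Delta>0$, a drift of $\Delta$ per step allows only constant streams. The risk then tends to zero with $n$, while the formula does not.

### 4.1 Upper Bound

For an interval $I$, let $\bar P_I=|I|^{-1}\sum_{i\in I}P_i$. We first show that, in any norm, it suffices to simulate i.i.d. samples from these averages.

**Proposition 4.2.** *Let $\mathcal S\subseteq\mathcal A_n$ and $K\ge1$. Suppose that for each interval $I$ in the window, a randomized rule turns $(X_i)_{i\in I}$ into $m=\lfloor|I|/K\rfloor$ variables whose joint law is within total variation $1/8$ of $\bar P_I^{\otimes m}$, for all $S\in\mathcal S$. Then $T_m$, applied to these variables, satisfies*
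$$
\Pr\big(\|T_m-P_n\|\le10R(m)\big)\ge3/4. \tag{4}
$$
*Moreover, some estimator has $\mathbb E\|\hat P-P_n\|^p\le C_p(KR(r^*))^p$ on $\mathcal S$ for all $p\ge1$.*

*Proof.* By convexity, $\bar P_I\in\mathcal F$ and $\|\bar P_I-P_n\|\le\Delta_{n-r^*+1}\le R(r^*)\le R(m)$. With probability at least $7/8-1/8$, we have $\|T_m-\bar P_I\|\le9R(m)$. This proves (4). By (1), $R(m)\le CKR(r^*)\,r^*/|I|$ and $D\le Cr^*R(r^*)$, so Proposition 2.1 applies. ∎

Sampling indices with replacement would reuse observations. We resolve each repetition by moving to the next unused index, as in hashing with linear probing (Knuth, 1998).

**Proposition 4.3.** *Let $X_i\sim P_i$, $i\in[N]$, be independent, with average distribution $\bar P$. Let $v=\sum_{i<N}\mathrm{TV}(P_i,P_{i+1})$ and $m\le N/4$. There are random indices $J_1,\dots,J_m$, independent of the data and with law depending only on $N$ and $m$, such that the law of $(X_{J_1},\dots,X_{J_m})$ is within total variation $2v$ of $\bar P^{\otimes m}$.*

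*Proof.* Arrange $[N]$ on a cycle, and give the edge $(i,i+1)$ length $\mathrm{TV}(P_i,P_{i+1})$, with indices modulo $N$. The total length is at most $2v$.

Draw $U_1,\dots,U_m$ independently and uniformly from $[N]$. For $a=1,\dots,m$, walk forward from $U_a$ to the first unused index, possibly $U_a$ itself, and call it $J_a$. The $J_a$ are distinct, so given $U$ the selected observations have law $\prod_aP_{J_a}$. Also $\bar P^{\otimes m}=\mathbb E\prod_aP_{U_a}$. The distance to be bounded is therefore at most
$$
\mathbb E\sum_a\mathrm{TV}(P_{U_a},P_{J_a})\le\sum_{i=1}^N\mathrm{TV}(P_i,P_{i+1})\,\mathbb EW_i,
$$
where $W_i$ counts the walks that cross $(i,i+1)$. It remains to show that $\mathbb EW_i\le1$.

Let $B_\ell\sim\mathrm{Bin}(m,\ell/N)$ count the walks that start in the $\ell$ consecutive indices ending at $i$. If $i$ is never used, then $W_i=0$. Otherwise, let $\ell\le m$ be the length of the longest run of used indices ending at $i$. No walk visits the index just before this run. Hence all walks that end in the run or cross $(i,i+1)$ start in the run, and $W_i=B_\ell-\ell$.

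For integers $x$ we have $x_+\le2^{x-1}$, and $\mathbb E2^{B_\ell}=(1+\ell/N)^m\le e^{\ell/4}$. Thus
$$
\mathbb EW_i\le\sum_{\ell=1}^m\mathbb E(B_\ell-\ell)_+\le\frac12\sum_{\ell\ge1}\Big(\frac{e^{1/4}}2\Big)^\ell<1.\qquad∎
$$

We can now prove the upper bound of Theorem 4.1. If $R(r^*)>1/16$, any fixed member of $\mathcal F$ has error at most $1\le16R(r^*)$. Otherwise, for $S\in\mathcal G_n$, every interval in the window has $v\le\Delta_{n-r^*+1}\le1/16$. By Proposition 4.3, Proposition 4.2 applies with $K=4$.

### 4.2 Lower Bound

The norm is arbitrary in this subsection. For $Q\in\mathcal F$, let $\mathcal F_{Q,\delta}=\{P\in\mathcal F:\|P-Q\|\le\delta\}$.

**Proposition 4.4.** *For all $r\ge1$ and $\delta>0$, there is $Q\in\mathcal F$ such that the minimax risk over $\mathcal F_{Q,\delta}$ with $r$ i.i.d. samples is at least $c\min\{\delta,R(r)\}$.*

*Proof.* Let $\ell$ be any number larger than the supremum over $Q$ of these local risks. We build an estimator for the whole class from $2r$ samples of $P$.

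Apply $T_r$ to the first $r$ samples. Choose $\hat Q\in\mathcal F$ within $18R(r)$ of the result, or arbitrarily if there is no such point. By Markov's inequality, $\|\hat Q-P\|\le36R(r)$ with probability at least $15/16$.

Set $\lambda=\min\{1,\delta/(36R(r))\}$. Keep each of the other $r$ samples with probability $\lambda$, and otherwise replace it by a fresh draw from $\hat Q$. Given the first half of the data, this produces i.i.d. samples from
$$
P'=\hat Q+\lambda(P-\hat Q).
$$
On the event above, $P'\in\mathcal F_{\hat Q,\delta}$. An estimator $\tilde P$ with risk at most $\ell$ on this ball then has $\|\tilde P-P'\|\le16\ell$ with conditional probability at least $15/16$.

Consequently, $\hat Q+(\tilde P-\hat Q)/\lambda$ is within $16\ell/\lambda$ of $P$ with probability at least $7/8$. Proposition 2.2 with $N=2r$ gives $R(r)\le C\ell/\lambda$, so $\ell\ge c\min\{\delta,R(r)\}$. The supremum obeys the same bound, and some $Q$ attains half of it. ∎

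We now prove the lower bound of Theorem 4.1. If $r^*=n$, constant streams give $\mathcal M(\mathcal G_n)\ge R(n)$. Otherwise, take $Q$ from Proposition 4.4 with $r=r^*$ and $\delta=\Delta_{n-r^*}$. For $P\in\mathcal F_{Q,\delta}$, define
$$
P_i=Q+\lambda_i(P-Q),\qquad\lambda_i=(1-\Delta_i/\delta)_+.
$$
Then $\|P_i-P_{i+1}\|\le\delta|\lambda_i-\lambda_{i+1}|\le\Delta_i-\Delta_{i+1}$, so the stream belongs to $\mathcal G_n$. Moreover, $P_n=P$, and $P_i=Q$ for $i\le n-r^*$.

The entire stream can be simulated from $r^*$ i.i.d. samples of $P$, by mixing them with draws from the known distribution $Q$. Every estimator for $\mathcal G_n$ thus gives one for $\mathcal F_{Q,\delta}$ with no larger risk. By (2),
$$
\mathcal M(\mathcal G_n)\ge c\min\{\delta,R(r^*)\}\ge cR(r^*).
$$
This completes the proof of Theorem 4.1. ∎

### 4.3 Minimax Rate for the Average Risk

Let $\Pi_n(\Delta,\mathcal F)$ be the minimax value of $n^{-1}\sum_i\mathbb E\|\hat P_i-P_i\|$ in total variation. Here $\hat P_i$ uses $X_1,\dots,X_i$, all $P_i$ belong to $\mathcal F$, and consecutive distributions are within $\Delta>0$.

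**Theorem 4.5.** *For every convex class, the lower and upper limits of $\Pi_n(\Delta,\mathcal F)$ as $n\to\infty$ are both $\Theta(\min_{r\ge1}\{R(r)+(r-1)\Delta\})$, with absolute constants.*

*Proof.* Let $r$ be the largest integer with $(r-1)\Delta\le R(r)$. As in (3), the stated minimum is $\Theta(R(r))$. The upper bound follows from Theorem 4.1 at every time $i\ge r$.

For the lower bound, take $Q$ from Proposition 4.4 with $2r$ samples and $\delta=r\Delta>R(r+1)$. Divide time into blocks of length $3r$, and use $Q$ at any remaining steps. Each block has its own $P\in\mathcal F_{Q,\delta}$, and its $j$-th distribution is
$$
Q+\min\{j/r,\ 1,\ 3-j/r\}\,(P-Q).
$$
Every step has drift at most $\Delta$.

Fix the estimators and all earlier blocks. The average of the estimates at steps $r+1,\dots,2r$ of the present block can be simulated from $2r$ samples of $P$. For some $P$, its expected error is at least $c\min\{\delta,R(2r)\}\ge cR(r)$, by (1). By the triangle inequality, the total expected error in the block is at least $crR(r)$. Later blocks do not affect this quantity, so we can choose the blocks one after another. ∎

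### 4.4 Unknown Drift

The upper bound can be made adaptive by the method of Lepski (1990).

**Proposition 4.6.** *Let $\tau\in(0,1)$. There is an estimator, not depending on the drift sequence, whose total variation error on every $S\in\mathcal G_n$ is at most $CR(r^*)\log(\log_2(4r^*)/\tau)$ with probability at least $1-\tau$.*

*Proof.* For $j\ge0$ with $2^j\le n$, let $L_j=\lceil8\log((j+2)^2/\tau)\rceil$ and $m_j=\lfloor2^j/(4L_j)\rfloor$. If $m_j=0$, set $K_j=\mathcal F$. Otherwise, take $L_j$ disjoint intervals of length $4m_j$ among the last $2^j$ steps, and apply Proposition 4.3 and $T_{m_j}$ to each. Let $K_j$ consist of the members of $\mathcal F$ within $10R(m_j)$ of more than half of the results. In both cases $K_j$ has diameter at most $20R(m_j)$. Output a point of the last non-empty intersection $K_0\cap\dots\cap K_j$.

We may assume $R(r^*)\le1/16$. By (4) and Hoeffding's inequality, $\Pr(P_n\notin K_j)\le\tau/(j+2)^2$ whenever $2^j\le r^*$. So with probability at least $1-\tau$, both $P_n$ and the output lie in $K_j$ for $j=\lfloor\log_2r^*\rfloor$. For this $j$, (1) gives $R(m_j)\le CL_jR(r^*)$. ∎

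For the class of all discrete distributions, the additive bounds of Mazzetto and Upfal (2023b) and Mazzetto (2024) are sharper than this general bound.

## 5. Smooth Density Estimation

For bounded densities we can allow any norm and either drift condition.

**Theorem 5.1.** *Suppose that all members of the convex class $\mathcal F$ have density at most $M$ with respect to a probability measure $P_0$. For every norm, every drift sequence, every $p\ge1$, and $\mathcal S\in\{\mathcal G_n,\mathcal A_n\}$,*
$$
\big(cR(r^*)\big)^p\le\inf_{\hat P}\sup_{S\in\mathcal S}\mathbb E\|\hat P-P_n\|^p\le C_p\big(\sqrt M\,R(r^*)\big)^p.
$$

*Proof.* The lower bound follows from Theorem 4.1 and Jensen's inequality. For the upper bound, we verify the hypothesis of Proposition 4.2 with $K=5\sqrt M$. The calculation is a noisy version of the bound of Stam (1978) for sampling without replacement; see also Han and Niles-Weed (2024).

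Take an interval of length $N$, with densities $f_i$, average density $\bar f$, and average distribution $\bar P$. Let $\psi_i=f_i/\bar f-1\in L_2(\bar P)$. Then $\sum_i\psi_i=0$, and
$$
\frac1N\sum_i\int\psi_i^2\,d\bar P\le\int_{\{\bar f>0\}}\frac{N^{-1}\sum_if_i^2}{\bar f}\,dP_0\le M.
$$
Choose $m=\lfloor N/K\rfloor$ indices $J_a$ uniformly without replacement, and put $Y_a=X_{J_a}$. Given $J_1,\dots,J_a$, the variable $Y_{a+1}$ is independent of $Y_1,\dots,Y_a$. Its density with respect to $\bar P$ is $1-(N-a)^{-1}\sum_{b\le a}\psi_{J_b}$.

The chain rule, convexity of the KL divergence, and $\mathrm{KL}\le\chi^2$ give
$$
\mathrm{KL}\big(\mathrm{law}(Y)\,\|\,\bar P^{\otimes m}\big)\le\sum_{a<m}\frac{\mathbb E\int(\sum_{b\le a}\psi_{J_b})^2\,d\bar P}{(N-a)^2}\le\frac{Mm^2}{2(N-m)^2}\le\frac1{32}.
$$
In the second inequality, the cross terms have non-positive expectation because $\sum_i\psi_i=0$. Pinsker's inequality bounds the total variation distance by $1/8$. ∎

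For example, let $\mathcal F$ consist of the densities in a fixed $\beta$-Hölder ball on $[0,1]^d$ that has the uniform density in its interior. In $L_q$ with $1\le q<\infty$, the classical rate is $R(r)=\Theta(r^{-\beta/(2\beta+d)})$ (see Ibragimov and Khasminskii, 1983; Giné and Nickl, 2016). Under either drift condition, the minimax squared error is therefore
$$
\Theta\Big(\min_{r\in[n]}\big\{r^{-2\beta/(2\beta+d)}+\Delta_{n-r+1}^2\big\}\Big).
$$
The case $q=2$ answers, on the cube, the multivariate question of Mazzetto and Upfal (2023a). The theorem also applies to the supremum norm, and to bounded Besov classes whose optimal estimators are nonlinear.

## 6. Discrete Density Estimation under Anchored Drift

Anchored drift permits oscillation, so the quantity $v$ of Proposition 4.3 may be large. For a general convex class on $[k]$, Theorem 5.1 loses a factor $\sqrt k$. The true loss is much smaller, but it is not bounded.

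**Theorem 6.1.** *Consider the total variation norm.*

*(a) For every convex class on $[k]$, $k\ge3$, and every drift sequence,*
$$
cR(r^*)\le\mathcal M(\mathcal A_n)\le e^{C\sqrt{\log\log k}}\,R(r^*).
$$

*(b) For every even $n$, there are a drift sequence and a convex class on $[k]$, with $\log\log k=\Theta(n)$, such that*
$$
R(r^*)\le Cn^{-1/6}\qquad\text{and}\qquad\mathcal M(\mathcal A_n)\ge1/8.
$$

For part (a), we give the estimator a hint that tells it how to edit its data into an i.i.d. sample. Convexity lets us compress the hint repeatedly, until fresh data can replace it. For part (b), two suitable samples from the same $P_i$ reveal a secret, whereas one sample from each $P_i$ does not. The proofs are in Appendix B.

## 7. Conclusion and Open Questions

For every convex class, the i.i.d. minimax risk determines the risk under gradual drift in total variation, both at a fixed time and on average. For bounded densities this holds in every norm and under anchored drift.

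Under anchored drift, our bounds for general classes do not match. The largest possible ratio $\mathcal M(\mathcal A_n)/R(r^*)$ on $k$ points lies between $c(\log\log k)^{1/6}$ and $e^{C\sqrt{\log\log k}}$, and its order is open. We also do not know the optimal cost of adapting to unknown drift for a general convex class.

## References

- Bartlett, P. (1992). Learning with a slowly changing distribution. *COLT*.
- Barve, R. and Long, P. (1996). On the complexity of learning from drifting distributions. *COLT*.
- Ben-David, S., Bie, A., Kamath, G. and Lechner, T. (2023). Distribution learnability and robustness. *NeurIPS*.
- Birgé, L. (1987). Estimating a density under order restrictions: nonasymptotic minimax risk. *Ann. Statist.*
- Devroye, L., Lerasle, M., Lugosi, G. and Oliveira, R. (2016). Sub-Gaussian mean estimators. *Ann. Statist.*
- Fan, K. (1953). Minimax theorems. *PNAS*.
- Garg, S., Pabbaraju, C., Shiragur, K. and Valiant, G. (2023). Testing with non-identically distributed samples. arXiv:2311.11194.
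- Giné, E. and Nickl, R. (2016). *Mathematical Foundations of Infinite-Dimensional Statistical Models*.
- Han, Y. and Niles-Weed, J. (2024). Approximate independence of permutation mixtures. arXiv:2408.09341.
- Ibragimov, I. and Khasminskii, R. (1983). Estimation of distribution density. *J. Soviet Math.*
- Knuth, D. (1998). *The Art of Computer Programming*, Vol. 3, 2nd ed.
- Lepski, O. (1990). On a problem of adaptive estimation in Gaussian white noise. *Theory Probab. Appl.*
- Li, M., Neykov, M. and Balakrishnan, S. (2022). Minimax optimal conditional density estimation under total variation smoothness. arXiv:2103.07095.
- Loh, W.-L. (1992). Stein's method and multinomial approximation. *Ann. Appl. Probab.*
- Long, P. (1999). The complexity of learning according to two models of a drifting environment. *Machine Learning*.
- Mazzetto, A. (2024). An improved algorithm for learning drifting discrete distributions. *AISTATS*. arXiv:2403.05446.
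- Mazzetto, A. and Upfal, E. (2023a). Nonparametric density estimation under distribution drift. *ICML*. arXiv:2302.02460.
- Mazzetto, A. and Upfal, E. (2023b). An adaptive algorithm for learning with unknown distribution drift. *NeurIPS*. arXiv:2305.02252.
- Raghavendra, P. and Tan, N. (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. *SODA*.
- Roos, B. (2010). Closeness of convolutions of probability measures. *Bernoulli*.
- Russo, D. and Zou, J. (2016). Controlling bias in adaptive data analysis using information theory. *AISTATS*.
- Shamir, A. (1979). How to share a secret. *Commun. ACM*.
- Shrotriya, S. and Neykov, M. (2023). Revisiting Le Cam's equation: exact minimax rates over convex density classes. arXiv:2210.11436.
- Srikanth, A. and Aggarwal, V. (2026). Minimax-optimal predictive flow matching under distribution drift. arXiv:2610.28898.

## A. Technical Propositions

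*Proof of Proposition 2.1.* We combine the median trick with an intersection of confidence sets, as in Devroye et al. (2016).

For each $L\in[r]$, take $L$ disjoint intervals of length $\lfloor r/L\rfloor\ge r/(2L)$, and run their estimators independently. Let $K_L$ consist of the members of $\mathcal F$ within $2L\varepsilon$ of more than half of the results. Set $K_{r+1}=\mathcal F$. Every $K_L$ has diameter at most $4L\varepsilon$, and Hoeffding's inequality gives $\Pr(P\notin K_L)\le e^{-L/8}$.

Output a point of $\bigcap_{L\ge\ell}K_L$ for the least $\ell\in[r+1]$ for which this set is non-empty. Let $L^*$ be the least $\ell$ for which it contains $P$. Both $P$ and the output lie in $K_{L^*}$, so the error is at most $4L^*\varepsilon$. Since $\Pr(L^*=L+1)\le e^{-L/8}$, we have $\mathbb E(L^*)^p\le C_p$. ∎

*Proof of Proposition 2.2.* Fix $Q\in\mathcal F$ and $m\in[N]$, and let $\lambda=m/(8N)$. Generate $N$ independent samples of $Q+\lambda(P-Q)\in\mathcal F$, each time requesting a sample of $P$ with probability $\lambda$ and drawing from $Q$ otherwise. By Markov's inequality, the probability of $m$ or more requests is at most $1/8$. In that case, output $Q$. Otherwise, apply the given estimator to obtain $\tilde P$, and output $Q+(\tilde P-Q)/\lambda$.

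This procedure uses at most $m-1$ samples of $P$, and has error at most $8N\varepsilon/m$ with probability at least $3/4$. For $m=1$ it uses no data, so its success events for any two members of $\mathcal F$ intersect. Hence $D\le16N\varepsilon$. Now apply Proposition 2.1 with $16N\varepsilon/r$ in place of $\varepsilon$. ∎

## B. Discrete Densities under Anchored Drift (Theorem 6.1)

Here $V=\mathbb R^k$ and $\|\cdot\|=\frac12\|\cdot\|_1$. By Jensen's inequality, we may take each $T_m$ to be deterministic. The lower bound in part (a) is contained in Theorem 4.1.

### B.1 Proof of the upper bound

For histograms $H,H'$ of $N$ observations, let $d(H,H')=\frac12\|H-H'\|_1$. This is the number of substitutions needed to turn one into the other.

**Proposition B.1.** *Let $P_1,\dots,P_N$ have pairwise distances at most $2\varepsilon$ and average $\bar P$. The histogram $H$ of independent samples $X_i\sim P_i$ can be coupled with the histogram $H'$ of $N$ i.i.d. samples of $\bar P$ so that $\mathbb E\,d(H,H')\le2N\varepsilon^2$.*

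*Proof.* Let $f$ be a function of the histogram that is $1$-Lipschitz for $d$. Let $F(\mu_1,\dots,\mu_N)$ be its integral against $\prod_i\mu_i$. This is a symmetric multilinear form.

Put $P_i^t=\bar P+t(P_i-\bar P)$ for $t\in[0,1]$, and let $P^t_{-ij}$ list these distributions without the indices $i,j$. Since $P_i-\bar P=N^{-1}\sum_j(P_i-P_j)$,
$$
\begin{aligned}
\frac d{dt}F(P_1^t,\dots,P_N^t)&=\frac1N\sum_{i\ne j}F(P_i-P_j,\,P_j^t,\,P^t_{-ij})\\
&=-\frac tN\sum_{i<j}F(P_i-P_j,\,P_i-P_j,\,P^t_{-ij}).
\end{aligned}
$$
Write $P_i-P_j=\tau(\mu-\nu)$, with probability measures $\mu,\nu$ and $0\le\tau\le2\varepsilon$. Changing one observation changes $f$ by at most one, so $|F(\mu-\nu,\mu-\nu,P^t_{-ij})|\le2$. The derivative therefore has absolute value at most $4tN\varepsilon^2$.

Integrating gives $|\mathbb Ef(H)-\mathbb Ef(H')|\le2N\varepsilon^2$. Kantorovich–Rubinstein duality provides the coupling. ∎

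Set $r=r^*$ and $\varepsilon=R(r)$. Relabel the window as $[r]$, and let $P=P_r$ be the target, so that $\|P_i-P\|\le\varepsilon$.

Suppose first that $r\varepsilon^2\le1/16$. On every interval $I$, the histograms of Proposition B.1 agree with probability at least $7/8$. The observations in $I$, in uniformly random order, are then within total variation $1/8$ of an i.i.d. sample from $\bar P_I$. Proposition 4.2 with $K=1$ gives risk $C\varepsilon$.

From now on, assume $r\varepsilon^2>1/16$. Define
$$
J=\Big\lceil\sqrt{\log_2\log_2(2k)}\Big\rceil,\qquad b=\Big\lfloor\frac r{J+2}\Big\rfloor,\qquad m=\Big\lfloor\frac b{2^J}\Big\rfloor,\qquad\rho=R(m).
$$
Since $m=\lfloor r/((J+2)2^J)\rfloor$, inequality (1) gives $\varepsilon\le R(b)\le\rho\le CJ2^J\varepsilon$. We will prove that the risk is at most $CJ4^J\varepsilon$, which implies part (a). If $m=0$, a constant estimator achieves this, so assume $m\ge1$.

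Give $\theta=(P_1,\dots,P_r)$ an arbitrary finitely supported prior on the admissible sequences, and write $X^t=(X_1,\dots,X_t)$. A *hint at time $t$* is a finite-valued variable $Z$, generated from $(\theta,X^t)$ and independent randomness, together with an estimate $G=G(Z,X^t)\in\mathbb R^k$. Its *error* is $\mathbb E\|G-P\|$, and its *cost* is the conditional mutual information $I(Z;\theta\mid X^t)$. If the cost is at most $h$ and $t+b\le r$, data processing gives
$$
I(Z;X_{t+1},\dots,X_{t+b}\mid X^t)\le h. \tag{5}
$$

**Step 1: a first hint.** Apply Proposition B.1 to the first $b$ samples, conditionally on $\theta$, and let $Z=H'$. Let $G$ be the average of $T_b$ over all orderings of this histogram. Its error is at most $2R(b)+\varepsilon\le3\rho$.

At most $k^{2j}$ histograms lie at distance $j$ from $H$, so the weights $\frac12(2k^2)^{-d(H,z)}$ sum over $z$ to at most one. The cost is at most the conditional entropy of $Z$ given $X^b$. By Gibbs' inequality, this is at most
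$$
\log2+2b\varepsilon^2\log(2k^2)\le Cr\varepsilon^2\log_2(2k).
$$

**Step 2: compressing a hint.** Consider a hint at time $t\le r-b$ with cost $h$ and error $e$. By (5) and the chain rule, as in correlation rounding (Raghavendra and Tan, 2012), some $u\in\{t,\dots,t+b-1\}$ satisfies
$$
I(Z;X_{u+1}\mid X^u)\le h/b.
$$
The conditional law of $X_{u+1}$ given $(Z,X^u)$ is $\mu=\mathbb E[P_{u+1}\mid Z,X^u]$. It belongs to $\mathcal F$ by convexity.

Draw $Z'=(Y_1,\dots,Y_m)$ i.i.d. from $\mu$. Together with the estimate $T_m(Z')$, this is a hint at time $u$. By data processing and the conditional independence of the $Y_a$, its cost satisfies
$$
I(Z';\theta\mid X^u)\le I(Z';Z\mid X^u)\le\sum_{a=1}^mI(Y_a;Z\mid X^u)=m\,I(X_{u+1};Z\mid X^u)\le2^{-J}h.
$$
We have $\mathbb E\|T_m(Z')-\mu\|\le2\rho$, and Jensen's inequality gives $\mathbb E\|\mu-G\|\le\mathbb E\|P_{u+1}-G\|\le e+\varepsilon$. The new error is thus at most $2e+3\rho$.

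Repeat this step $J$ times, starting from the first hint. Since $2^{J^2}\ge\log_2(2k)$, we obtain a hint $(Z,G)$ at a time $t\le(J+1)b\le r-b$ with
$$
h\le Cr\varepsilon^2,\qquad e\le6\cdot2^J\rho.
$$

**Step 3: removing the hint.** Let $B=(X_{t+1},\dots,X_{t+b})$, with empirical distribution $\hat P_B$ and average distribution $\bar P_B$. Using fresh randomness, draw $G'$ from the conditional law of $G$ given $X^{t+b}$. This requires only the data and the prior.

Let $f=\frac12\operatorname{sign}(G-G')$, coordinatewise, so that $\|G-G'\|=\langle G-G',f\rangle$. Given the data, $G$ and $G'$ are exchangeable, and swapping them negates $f$. Therefore
$$
\mathbb E\|G-G'\|=2\,\mathbb E\langle G-\hat P_B,f\rangle\le2(e+\varepsilon)+2\,\mathbb E\xi,\qquad\xi=\langle\bar P_B-\hat P_B,f\rangle.
$$
We bound $\mathbb E\xi$ by the argument of Russo and Zou (2016). Put $W=(\theta,Z,X^t)$. By the construction of $G'$ and (5),
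$$
I(G';B\mid W)\le I(G';B,\theta,Z\mid X^t)=I(G';B\mid X^t)=I(G;B\mid X^t)\le h.
$$
Under the law that keeps the marginals of $(G',W)$ and $(B,W)$ but makes $G'$ and $B$ independent given $W$, Hoeffding's lemma bounds the expectation of $\exp(s\xi)$ by $\exp(s^2/(8b))$. The Donsker–Varadhan inequality then gives $\mathbb E\xi\le h/s+s/(8b)$ under the true law, for all $s>0$. Hence $\mathbb E\xi\le\sqrt{h/(2b)}$. Since $r/b\le2(J+2)$,
$$
\mathbb E\|G'-P\|\le3e+2\varepsilon+\sqrt{2h/b}\le CJ4^J\varepsilon.
$$

**Step 4: from priors to the worst case.** Replacing $G'$ by a nearest probability vector at most doubles its error. Averaging over its randomization does not increase the error. The resulting estimator belongs to the compact convex set of maps from $[k]^r$ to probability vectors.

The Bayes risk is continuous and convex on this set, and linear in the finitely supported prior. By the minimax theorem (Fan, 1953), the minimum over estimators and the supremum over priors can be exchanged. Thus $\mathcal M(\mathcal A_n)\le CJ4^J\varepsilon$. ∎

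### B.2 Proof of the separation

Let $q=4^n$ and $\eta=n^{-1/6}$. Let $\mathcal P$ be the set of the $q^{2^n}$ multilinear polynomials in $x_1,\dots,x_n$ over the field $\mathbb F_q$. We use two facts about $s\in\mathcal P$.

1. For $a\ne a'$, the restrictions $s|_{x_i=a}$ and $s|_{x_i=a'}$ determine $s$, because $s$ is affine in $x_i$.
2. The $n$ restrictions $s|_{x_i=a_i}$, $i\in[n]$, do not change if a scalar multiple of $\prod_i(x_i-a_i)$ is added to $s$.

Let $\Omega$ be a Boolean cube with $2|\mathcal P|$ points. Assign a distinct nonconstant Walsh character $\sigma_s$ to each $s$, and let $Q_s$ have density $1+\sigma_s$ with respect to the uniform distribution on $\Omega$. Let $\nu_{s,i}$ be the law of the triple $(i,a,s|_{x_i=a})$, where $a$ is uniform in $\mathbb F_q$.

On the disjoint union of $\Omega$ and the set of triples, define
$$
P_{s,i}=(1-\eta)Q_s+\eta\,\nu_{s,i},\qquad\mathcal F=\operatorname{conv}\{P_{s,i}:s\in\mathcal P,\ i\in[n]\}.
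$$
The alphabet size satisfies $\log\log k=\Theta(n)$. Take $\Delta_i=\eta$ for all $i<n$. This sequence is regular in the sense of Mazzetto and Upfal (2023a). By (3), part (b) follows from the next two propositions.

**Proposition B.2.** $R(n)\le Cn^{-1/6}$.

*Proof.* Write $P=\sum_{s,i}\pi(s,i)P_{s,i}$ and $w(s)=\sum_i\pi(s,i)$. Then $P$ is within $\eta$ of $\sum_sw(s)Q_s$. Given an estimate $\hat w$, output the signed measure on $\Omega$ with density $1+\sum_s\hat w(s)\sigma_s$. By Cauchy–Schwarz and orthonormality, its error is at most $\eta+\frac12\|\hat w-w\|_2$.

Say that a triple $(i,a,g)$ *agrees* with $s$ if $s|_{x_i=a}=g$. Let $\mathcal L$ consist of the polynomials that agree with two triples in the first half of the sample having the same $i$ and different $a$. By Fact 1, $|\mathcal L|\le n^2\le q$. For $s\in\mathcal L$, let $\hat w(s)$ be the number of triples in the second half that agree with $s$, divided by $\eta n/2$. For other $s$, set $\hat w(s)=0$.

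By Fact 1, a triple generated by $s'\ne s$ agrees with $s$ with probability at most $1/q$. Given the first half, $\hat w(s)$ for $s\in\mathcal L$ therefore has mean in $[w(s),w(s)+1/q]$ and variance at most $2(w(s)+1/q)/(\eta n)$. It follows that
$$
\mathbb E\sum_{s\in\mathcal L}(\hat w(s)-w(s))^2\le\frac4{\eta n}+\frac1q.
$$

Next, fix $s$ with $w(s)>0$, and extend the sample to an infinite i.i.d. sequence. Triples generated by $s$ occur at rate $\eta w(s)$, and their indices $i$ are i.i.d. on $[n]$. By Maclaurin's inequality, the probability that $t$ such indices are distinct is largest for the uniform distribution, where it is at most $e^{-t(t-1)/(2n)}$. The expected number of these triples up to the first repeated index is thus at most $2+\sqrt{\pi n/2}\le4\sqrt n$.

The expected number of samples up to this repetition is then at most $4\sqrt n/(\eta w(s))$. The two triples involved have the same $a$ with probability $1/q$. By Markov's inequality,
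$$
\Pr(s\notin\mathcal L)\le\frac8{\eta w(s)\sqrt n}+\frac1q.
$$
Multiplying by $w(s)^2$, summing over $s$, and adding the contribution of $\mathcal L$, we get
$$
\mathbb E\|\hat w-w\|_2^2\le\frac4{\eta n}+\frac8{\eta\sqrt n}+\frac2q\le Cn^{-1/3}.\qquad∎
$$

**Proposition B.3.** $\mathcal M(\mathcal A_n)\ge1/8$.

*Proof.* Choose $s$ uniformly from $\mathcal P$, and let $P_i=P_{s,i}$. This stream belongs to $\mathcal A_n$. Give the estimator one independent draw from each $\nu_{s,i}$ and $n$ independent draws from $Q_s$. These suffice to simulate the stream.

Given the triples, $s$ is uniform on the polynomials that agree with all of them. By Fact 2, there are at least $q$ such polynomials. The density of $Q_s^{\otimes n}$ with respect to the uniform distribution on $\Omega^n$ is at most $2^n$. Hence any rule identifies $s$ with probability at most $2^n/q\le1/2$.

For $s\ne s'$, we have $\|Q_s-Q_{s'}\|=1/2$, and Fact 1 gives $\|\nu_{s,n}-\nu_{s',n}\|\ge1-1/q$. Thus $\|P_{s,n}-P_{s',n}\|\ge1/2$, and an estimate with error below $1/4$ identifies $s$. The expected error is therefore at least $1/8$. ∎
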